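# A square-root barrier for relaxed backstepping with tame feedback laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed backstepping of Stein Shiromoto, Andrieu and Prieur gives an explicit feedback for systems whose unmatched perturbation depends on the input $u$ but is bounded in $u$. We determine how much growth $\gamma(|u|)$ an explicit continuous static feedback can tolerate. By explicit we mean *tame*, that is, definable in an o-minimal structure. This covers polynomials, exp-log formulas and ReLU or sigmoid networks. The function $\gamma$ is concave, nondecreasing and tame.

In the planar example of those authors, we replace $\sin u$ by a term of size $\gamma(|u|)$ that vanishes to second order at zero. A continuous tame global stabilizer then exists if and only if $\gamma(v)/v$ is square integrable at infinity. For the term $(1+u^2)^{p/2}-1$, there is a polynomial global stabilizer when $0<p<1/2$. When $1/2\le p<1$ there is a smooth one, but every continuous tame feedback produces finite escape times. In every dimension, for a class containing perturbed strict-feedback systems, the same integral condition is exactly what guarantees that a tame feedback can globally stabilize a compact set.

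## 1 Introduction

Backstepping [3], [4] produces formulas for a feedback and for a Lyapunov function. It relies on the input entering only the last equation. When the input also perturbs an earlier equation, the inequality that defines the feedback becomes implicit in $u$. Stein Shiromoto, Andrieu and Prieur [1], [2] avoid this inequality by dominating the perturbation. They obtain an explicit feedback with a compact global attractor, which they join to a local controller by hysteresis. Their bounds on the perturbation must hold uniformly in $u$.

This work determines how far that requirement can be weakened. One might expect any sublinear growth in $u$ to be harmless, since a large input then dominates its own side effect. For a planar family built on the example of [1], this is true for smooth feedback laws and false for tame ones. The exact condition for continuous tame laws is
$$\int_1^\infty\Big(\frac{\gamma(v)}{v}\Big)^2dv<\infty ,$$
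so the critical growth is the square root. Beyond it, if the plant is tame, no continuous feedback at all has a tame strict Lyapunov function. Below it, we extend the design of [1] to unbounded perturbations in any dimension, for subsystems that are affine in the virtual control and have a flat control Lyapunov function.

We know of no earlier result that locates this threshold. Recent robust versions of backstepping, such as [5] and [6], concern exogenous disturbances. Growth obstructions are known for cascades [7] and for output feedback [8], and non-affine systems may have no continuous global stabilizer for topological reasons [9]. In our intermediate regime, by contrast, a smooth static global stabilizer exists. The closest result in spirit is the globally stable polynomial vector field without a polynomial Lyapunov function in [10]. We borrow flattened Lyapunov functions from Freeman and Kokotović [4]. The integral $\int y\,dy/\gamma^{-1}(y)$ that arises in the lower bound is the one in Nagumo's condition for second-order equations [11].

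Section 2 describes the systems, the tame functions and the assumptions. Section 3 states the results, and Section 4 gives the design tools behind them. Power-law perturbations are treated in Section 5. The proofs are collected in Section 6, and Section 7 concludes.

**Notation.** The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $r^+=\max\{r,0\}$. The Lie derivative of $V$ along $f$ is $L_fV$. A nonnegative function is proper if its sublevel sets are compact. A feedback is always a static state feedback, and GAS stands for globally asymptotically stable.

## 2 Problem statement

*A. Class of systems.* We consider
$$\dot x_1=f(x_1)+g(x_1)\,[x_2+h_1(x,u)],\qquad \dot x_2=u+h_2(x,u),\tag{1}$$
where $x=(x_1,x_2)\in\mathbb R^{n-1}\times\mathbb R$, $u\in\mathbb R$, and all functions are locally Lipschitz. This is the form studied in [1], specialized so that $x_2$ and the perturbation act through the same vector field. Of particular interest is the planar system
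$$\dot x_1=x_1+x_2+\theta\,[x_1^2+(1+x_1)\sigma(u)],\qquad \dot x_2=u,\tag{2}$$
with an arbitrary $\theta>0$. The example of [1, Section 5] is the case $\sigma=\sin$.

*B. Preliminaries.* An o-minimal structure on the real field is a family of subsets of the spaces $\mathbb R^m$. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are the finite unions of points and intervals [12]. By Speissegger's theorem [13], every such structure is contained in one that is closed under antiderivatives of continuous functions of one variable.

We fix any structure with this closure property. A set is *tame* if it belongs to the structure, and a function is tame if its graph does. Every finite formula built from arithmetic, real powers, $\exp$, $\log$, $\arctan$ and $\max$ is tame. The sine function on the whole line is not.

We use the following facts. The first three can be found in [12].

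- **(T1)** Objects defined from tame ones by first-order formulas are tame. This includes compositions, inverses, derivatives, and extrema over tame sets.
- **(T2)** A tame function on a half-line $[r_0,\infty)$ is $C^1$, monotone and of constant sign for large arguments. In particular, a nondecreasing tame function has a tame nondecreasing $C^1$ majorant, namely a translate of itself.
- **(T3)** Let $E$ and $O\subset E\times\mathbb R$ be tame. Then $E$ splits into finitely many connected tame cells with the following property. Over each cell there are continuous tame functions $\xi_1<\dots<\xi_l$ such that $O$ is a union of some of their graphs and some of the open bands that they delimit.
- **(T4)** A tame lower semicontinuous set-valued map on a closed set, with nonempty closed convex values, has a continuous tame selection [14].

*C. Assumptions.* Throughout, $\gamma:[0,\infty)\to[1,\infty)$ is $C^1$, concave, nondecreasing and tame. We write $\beta(v)=\gamma(v)/v$. This function is strictly decreasing, with $\beta(v)\ge1/v$ and $\beta\ge\gamma'$. The condition under study is
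$$\int_1^\infty\beta(v)^2\,dv<\infty.\tag{3}$$
It implies that $\beta(v)\to0$ as $v\to\infty$.

The first two assumptions concern (1).

**Assumption 1 (Bounds).** *There is a continuous $\Psi\ge0$ such that, for all $(x,u)$,*
$$|h_1(x,u)|\le\tfrac12|x_2|+\Psi(x_1)\gamma(|u|),\qquad |h_2(x,u)|\le\Psi(x_1)\big(|x_2|+\gamma(|u|)\big).$$

**Assumption 2 (Flat control Lyapunov function).** *There are a proper $C^1$ function $V_1\ge0$, a $C^1$ function $s:\mathbb R^{n-1}\to[-1,1]$ and $M>0$ such that, on $\{V_1\ge M\}$,*

*a) $L_gV_1=0$ implies $L_fV_1<0$;*

*b) $s\,L_gV_1=|L_gV_1|$.*

Section 4 verifies Assumption 2 for strict-feedback subsystems. The last assumption concerns (2).

**Assumption 3 (Size of $\sigma$).** *The function $\sigma$ is locally Lipschitz, $\sigma(u)=O(u^2)$ as $u\to0$, and there is $C\ge1$ such that $\gamma(|u|)/C\le1+\sigma(u)\le C\gamma(|u|)$ for all $u$.*

## 3 Results

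We begin with a counterpart of [1, Proposition 1] for perturbations that are unbounded in $u$.

**Proposition 1.** *Under Assumptions 1 and 2 and condition (3), there are $C^1$ functions $\psi$ and $w\ge1$ such that, for every $a\in(0,1]$, the feedback*
$$u=-\frac{w(V_1(x_1))}{a}\,\big(x_2-\psi(x_1)\big)\tag{4}$$
*makes the compact set $\mathbf A_a=\{V_1(x_1)\le M,\ |x_2-\psi(x_1)|\le a\}$ GAS for (1). If $f,g,\Psi,V_1,s$ are tame, so is (4).*

The next statement is the lower bound. It requires only inequalities on the plant, which need not be tame.

**Proposition 2.** *Let $\dot x=F(x,u)$ be a planar system with $F=(F_1,F_2)$ continuous. Suppose that, for some $c\in(0,1]$ and all $(x,u)$ with $x_1\ge1/c$,*
$$-x_2\le c\,x_1\max\{x_1,\gamma(|u|)\}\quad\Longrightarrow\quad F_1\ge\max\{cx_1^2,-x_2\}\ \text{ and }\ F_2\ge-\frac{1+|u|}{c}.\tag{5}$$
*Suppose that (3) fails. Then, for every feedback $k$ that is continuous and tame on a half-plane $\{x_1\ge r_0\}$, there is $r_1\ge r_0$ with the following property. Every maximal closed-loop solution starting in $\{x_1>r_1,\ x_2\ge0\}$ stays in $\{x_1>r_1\}$ and has a finite escape time.*

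The main result describes system (2) in all regimes.

**Theorem 1.** *Consider (2) under Assumption 3.*

*a) If (3) holds, a tame $C^1$ feedback makes the origin GAS. If $\gamma(v)=O(v^p)$ at infinity for some $p<1/2$, this feedback can be chosen polynomial.*

*b) If (3) fails, every continuous tame feedback produces finite escape times from all initial states in some quadrant $\{x_1>r_1,\ x_2\ge0\}$.*

*c) If (3) fails and $\sigma$ is tame, then no continuous feedback, tame or not, admits a tame proper $C^1$ function $V\ge0$ with $\dot V<0$ outside a compact set.*

*d) A $C^\infty$ feedback making the origin GAS exists if and only if $\gamma(v)/v\to0$. Otherwise, there is a quadrant from which no locally bounded input prevents finite escape.*

Consequently, condition (3) in Proposition 1 cannot be weakened in any dimension.

**Corollary 1.** *Fix $n\ge2$ and $\gamma$. Condition (3) holds if and only if every system (1) that satisfies Assumptions 1 and 2 with tame data has a continuous tame feedback making some compact set GAS.*

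**Remark 1.** Outside a compact set, the hybrid law of [1, Theorem 1] flows with a single continuous feedback $\varphi_g$. By Proposition 2, this architecture does not cross the barrier when $\varphi_g$ is tame, whatever the local controller.

**Remark 2.** Let $z=x_2+2x_1+\theta x_1^2$. If $\beta\to0$, the polynomial $x_1^2+z^2$ is a control Lyapunov function for (2): take $u=0$ when $z=0$, and a large $u$ of sign opposite to $z$ otherwise. Thus, for sublinear growth, the inequality $\dot V<0$ can be solved for $u$ at every nonzero state. In case c), it cannot be solved continuously, for this or any other tame $V$.

## 4 A method to design the controllers

We first give a way to check Assumption 2. For $n=2$ and $g=1$, it holds with $V_1=x_1^2$ and any $M>0$. In higher dimensions it follows from the usual backstepping hypothesis.

**Proposition 3.** *Let $x_1=(\eta,y)\in\mathbb R^{n-2}\times\mathbb R$ and $g=(0,\dots,0,1)^T$, and let $f_\eta$ be the $\eta$-component of $f$. Suppose that a proper $C^1$ function $U\ge0$ and a $C^1$ function $\psi_0$ satisfy*
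$$\nabla U(\eta)\cdot f_\eta(\eta,\psi_0(\eta))<0\quad\text{whenever }U(\eta)\ge M.$$
*Then Assumption 2 holds. If $f_\eta,U,\psi_0$ are tame, then $V_1$ and $s$ can be chosen tame.*

We now turn to stabilization of the origin of (2), under Assumption 3. Write the first equation as $\dot x_1=x_2+e(x_1,u)$, and put
$$b(r)=\big(1+\theta(C+2)\big)(1+r)^2 .$$
Then $|e(x_1,u)|\le b(|x_1|)\gamma(|u|)$, and $b(r)>r+\theta r^2$ for $r\ge0$.

We call $\phi:\mathbb R\to\mathbb R$ *admissible* if it has the following two properties.

- It is odd, nondecreasing and $C^1$, with $\phi'(0)=2$ and $\phi(r)>r+\theta r^2$ for $r>0$.
- There are arbitrarily large $\rho$ such that, for all $r\in[\rho,\rho+1]$ and all $v\ge0$,
$$\phi(r)\ge b(r)\gamma(1),\qquad \phi'(r)\,\big[b(r)\gamma(v)-\phi(r)\big]\le v/4.\tag{6}$$

For such a function, let $\Lambda(r)=\max_{[0,r+1]}(b+\phi+\phi')$.

**Proposition 4.** *Suppose that Assumption 3 holds, $\beta\to0$ and $\phi$ is admissible. Then there are $0<\delta<\delta'$ and $\varepsilon>0$ with the following property. If $K:\mathbb R^2\to[8,\infty)$ is locally Lipschitz and*
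$$K(x)\le9\ \text{ for }\|x\|\le\delta,\qquad \beta\big(\sqrt{K(x)}\big)\le\frac{\varepsilon}{\Lambda(\|x\|)^2}\ \text{ for }\|x\|\ge\delta',\tag{7}$$
*then $u=-K(x)(x_2+\phi(x_1))$ makes the origin GAS for (2).*

The second inequality in (6) limits the slope of the virtual control $-\phi$, but only on a sequence of intervals. A staircase satisfies it on its flat parts and may rise as steeply as needed between them. A tame function cannot alternate in this way infinitely often. This is the source of the gap between items a) and d) of Theorem 1.

## 5 Illustration

### 5.1 Power growth

Let $\sigma_p(u)=(1+u^2)^{p/2}-1$. For $0<p\le1$, Assumption 3 holds with $\gamma(v)=(1+v)^p$. Theorem 1 gives the following for every $\theta>0$.

| Exponent | Global stabilization of the origin of (2) |
|---|---|
| $0<p<1/2$ | Possible by a polynomial feedback |
| $1/2\le p<1$ | Possible by a $C^\infty$ feedback, impossible by a continuous tame one |
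| $p=1$ | Impossible by any locally bounded input |

Here $\gamma$ and $\sigma_p$ are tame for every structure allowed in Section 2. The second row therefore excludes continuous feedback laws definable in any o-minimal structure on the real field.

The criterion also resolves the critical exponent. If $\gamma(v)$ is comparable to $\sqrt v/(\log v)^\nu$ at infinity, then (3) holds exactly when $\nu>1/2$.

### 5.2 Bounds that depend on the virtual control

In [1], the bound $\Psi$ may depend on $x_2$. Once growth in $u$ is allowed, the two dependencies compete. For $p>0$ and $q\ge0$, consider
$$\dot x_1=x_1+\theta x_1^2+x_2+h_1,\quad \dot x_2=u,\qquad h_1=\theta(1+x_1)(1+x_2^2)^{q/2}\sigma_p(u).\tag{8}$$

**Corollary 2.** *A continuous tame feedback making some compact set GAS for (8) exists if and only if $2p+q<1$.*

In particular, if $q\ge1$, no positive exponent $p$ is tolerated.

## 6 Proofs

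### 6.1 Proof of Proposition 1

Condition (3) enters through the following lemma, in which $b$ is arbitrary.

**Lemma 1.** *Assume (3), and let $b:[0,\infty)\to[1,\infty)$ be $C^1$ and nondecreasing. There is a nondecreasing $C^1$ function $w\ge1$ such that $\Phi=8\,b\,\gamma(w)$ satisfies*
$$b^3\,(\Phi+\Phi')\,\beta(w)\le1/100.\tag{9}$$
*If $b$ is tame, so are $w$ and $\Phi$.*

*Proof.* Let $I(v)=\int_v^\infty\beta^2$. Since $\gamma$ is nondecreasing, $I(v)\ge\gamma(v)^2/v=\gamma(v)\beta(v)$. Put
$$B(r)=\frac1{I(1)}+1600\max_{[0,r]}b^3(b+b'),$$
and define $w$ by
$$I(w(r))=\int_r^\infty\frac{\exp(-t)}{B(t)}\,dt.$$
The right-hand side is positive, decreasing, and at most $1/B(r)\le I(1)$. Hence $w$ is well defined, $C^1$, increasing and at least $1$. Moreover,
$$\gamma(w)\beta(w)\le1/B,\qquad \beta(w)^2w'\le1/B .$$
Using $\gamma'\le\beta$, we obtain
$$(\Phi+\Phi')\beta(w)\le8(b+b')\gamma(w)\beta(w)+8b\,\beta(w)^2w'\le\frac{16(b+b')}{B}\le\frac1{100\,b^3}.$$
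Tameness follows from (T1) and closure under antiderivatives. ∎

*Proof of Proposition 1.* Choose a nondecreasing $C^1$ function $b\ge1$ such that $b(V_1)$ bounds $|f|$, $|g|$, $|\nabla V_1|$, $|\nabla s|$ and $\Psi$, and such that
$$L_fV_1<b(V_1)\,|L_gV_1|\quad\text{on }\{V_1\ge M\}.$$
This is possible because, by Assumption 2a), $L_gV_1$ does not vanish on the compact sets $\{M\le V_1\le r,\ L_fV_1\ge0\}$. If the data are tame, $b$ can be chosen tame by (T1) and (T2).

Take $w$ and $\Phi$ from Lemma 1, and set $\psi=-\Phi(V_1)s$ and $z=x_2-\psi$. Below, $b,w,\Phi,\Phi'$ are evaluated at $V_1(x_1)$.

*Case 1: $|z|\le a$ and $V_1\ge M$.* Here $|u|\le w$ and $|x_2|\le\Phi+1$. Assumptions 1 and 2b) give
$$\dot V_1<|L_gV_1|\Big(b-\Phi+1+\frac{\Phi+1}2+b\gamma(w)\Big)\le0,$$
where the last inequality uses $\Phi/2=4b\gamma(w)$.

*Case 2: $|z|\ge a$.* Here $|u|\ge w$. Let $\lambda=\beta(w)|u|$. Each of $1$, $|z|$, $\gamma(w)$ and $\gamma(|u|)$ is at most $\lambda$. Therefore
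$$|x_2|\le9b\lambda,\qquad|\dot x_1|\le16b^2\lambda,\qquad|h_2|\le10b^2\lambda .$$
Also $|\nabla\psi|\le b(\Phi+\Phi')$ and $\Phi\ge8$. Together with (9), this gives
$$|\dot V_1|+|\dot\psi|+|h_2|\le20\,b^3(\Phi+\Phi')\lambda\le|u|/5.$$
Since $\dot z=u+h_2-\dot\psi$ and $u$ has the sign opposite to $z$,
$$\tfrac{d}{dt}|z|+|\dot V_1|\le-\tfrac45|u|\le-\tfrac45 .$$

The function $W=(V_1-M)^++(|z|-a)^+$ is continuous and proper, and it vanishes exactly on $\mathbf A_a$. By Case 2, the set $\{|z|\le a\}$ is forward invariant, and $W$ decreases at rate at least $4/5$ until this set is reached. By Case 1 and compactness, $W$ then decreases to zero in finite time and stays there. Hence $\mathbf A_a$ is GAS. ∎

### 6.2 Proof of Proposition 2

We extract a curve from the feedback and show that solutions cannot cross it. For $r\ge\max\{r_0,1/c\}$, let
$$Y(r)=\inf\big\{y\in\mathbb R:\ y\ge c\,r\max\{r,\gamma(|k(r,-y)|)\}\big\}\in[cr^2,+\infty].$$
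The defining inequality fails for $y<Y(r)$. If $Y(r)$ is finite, continuity of $k$ gives equality at $y=Y(r)$. Hence the premise of (5) holds with $u=k(x)$ whenever $x_2\ge-Y(x_1)$. At all these points, $\dot x_1\ge cx_1^2$.

It therefore suffices to find $r_1$ such that
$$\mathcal R=\{x_1>r_1,\ x_2>-Y(x_1)\}$$
is forward invariant. Indeed, $\mathcal R$ contains the required quadrant, and a solution in $\mathcal R$ cannot exist beyond time $1/(cx_1(0))$.

The set on which $Y=+\infty$ is tame. If it contains a half-line, we are done. Otherwise, by (T1), (T2) and $Y\ge cr^2$, the function $Y$ is finite, $C^1$ and increasing for large $r$. Put $v(r)=|k(r,-Y(r))|$. At the point $(r,-Y(r))$, (5) gives
$$\frac d{dt}\big(x_2+Y(x_1)\big)\ge Y(r)Y'(r)-\frac{1+v(r)}c .$$
The right-hand side is tame. If it is positive for all large $r$, no solution can reach the graph of $-Y$ from above, and we are done. By (T2), the only other possibility is
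$$c\,YY'\le1+v\quad\text{for all large }r.\tag{10}$$

We show that (10) is impossible. Since (3) fails, $\gamma$ is unbounded, and concavity gives $\gamma'>0$. For large $r$, define
$$\omega(r)=\gamma^{-1}\Big(\frac{Y(r)}{cr}\Big).$$
This function is $C^1$. Since $Y/(cr)=\max\{r,\gamma(v)\}$, we have $\omega\to\infty$ and $\omega\ge v$. From $Y=cr\gamma(\omega)$ we get $Y'\ge cr\gamma'(\omega)\omega'$. Once $\omega\ge1$, inequality (10) therefore yields
$$\frac{\gamma(\omega)\gamma'(\omega)}{\omega}\,\omega'\le\frac2{c^3r^2}.$$
Integrating in $r$ shows that $\int_1^\infty\gamma(t)\gamma'(t)\,dt/t$ is finite. Integration by parts gives, for every $R>1$,
$$\int_1^R\frac{\gamma(t)^2}{t^2}\,dt\le\gamma(1)^2+2\int_1^R\frac{\gamma(t)\gamma'(t)}t\,dt .$$
Thus (3) holds, a contradiction. ∎

### 6.3 Proof of Proposition 3

By compactness, there is a nondecreasing $C^1$ function $\ell\ge1$ such that $\nabla U\cdot f_\eta(\eta,y)<0$ whenever
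$$U(\eta)\ge M\quad\text{and}\quad|y-\psi_0(\eta)|\le d(\eta):=1/\ell(U(\eta)).$$
If the data are tame, $\ell$ can be chosen tame by (T1) and (T2). Let $\chi:\mathbb R\to[-1,1]$ be odd, $C^1$, semialgebraic and equal to $1$ on $[1,\infty)$. Set
$$V_1=U+\big((|y-\psi_0|-d)^+\big)^2,\qquad s=\chi\big((y-\psi_0)/d\big).$$
Both functions are $C^1$, and $V_1$ is proper. We have
$$L_gV_1=2(|y-\psi_0|-d)^+\operatorname{sign}(y-\psi_0),$$
which gives item b) of Assumption 2. Where $L_gV_1=0$, we have $|y-\psi_0|\le d$, $V_1=U$ and $L_fV_1=\nabla U\cdot f_\eta$. This gives item a). ∎

### 6.4 Proof of Proposition 4

Let $z=x_2+\phi(x_1)$, so that $u=-Kz$.

*Step 1: a neighborhood of the origin.* Let $\zeta=x_2+2x_1$ and $V=4|x_1|+|\zeta|$. Uniformly for $K\in[8,9]$,
$$\dot x_1=-x_1+\zeta+o(|x|),\qquad\dot\zeta=-2x_1-(K-2)\zeta+o(|x|).$$
The upper Dini derivative of $V$ thus satisfies $D^+V\le-2|x_1|-2|\zeta|+o(|x|)$. Fix $\delta\in(0,1]$ such that $D^+V\le-V/4$ on $\{\|x\|\le\delta\}$ and $\phi(r)\le3r$ on $[0,\delta]$. The origin is then locally asymptotically stable.

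Let $T=\{V\le3\delta/2,\ |x_2|\le\delta\}$. On $T$ we have $|x_1|\le3\delta/8$. At a point of $T$ with $|x_2|=\delta$, the inequality $V\ge|x_2|+2|x_1|$ gives $|x_1|\le\delta/4$. There $z$ has the sign of $x_2$, so $|x_2|$ strictly decreases. Hence $T$ is forward invariant and lies in the basin of attraction. It contains the rectangle $\{|x_1|\le\delta/12,\ |x_2|\le\delta\}$.

*Step 2: the $x_2$-axis lies in the basin.* On the set $\{|x_1|\le\delta/12,\ |x_2|\ge\delta\}$, the input has the sign opposite to $x_2$, and $|u|\ge K|x_2|/2$. Hence
$$\frac{|\dot x_1|}{|\dot x_2|}\le\frac2K+b(1)\,\beta(K\delta/2)\le L\,\beta(K),\qquad L:=2+\frac{2b(1)}\delta .$$
Fix $\delta'>\delta$ and $\varepsilon\in(0,1/10)$ such that
$$L\beta(8)(\delta'-\delta)<\delta/24,\qquad L\varepsilon<\delta/24 .$$
For $|x_2|\ge\delta'$, condition (7) gives $\beta(K)\le\varepsilon/(1+|x_2|)^2$. Integrating the slope with respect to $|x_2|$, we find that a solution starting on the axis with $|x_2|>\delta$ reaches $|x_2|=\delta$ with $|x_1|<\delta/12$. It therefore enters $T$.

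*Step 3: the remaining solutions are bounded.* Consider a solution that never meets the axis. We may assume $x_1>0$. Indeed, the argument uses only $|e|\le b\gamma$ and $|e(x_1,0)|<\phi(|x_1|)$ for $x_1\ne0$, and these bounds are preserved by $(x,u)\mapsto(-x,-u)$.

Near a point where $z=0$ and $x_1>0$, we have $\dot x_1<0$. At nearby points with $z>0$, it follows that $\dot z=u+\phi'\dot x_1<0$. Thus either $z\le0$ from some time on, or $z>0$ at all times. In both cases $x_2$ is eventually monotone.

In the first case, $x_2$ is eventually nondecreasing and $0<\phi(x_1)\le-x_2$. The solution is therefore bounded.

In the second case, $-\phi(x_1)<x_2\le x_2(0)$, so it suffices to bound $x_1$. Take $\rho$ as in (6), with $\rho>\max\{x_1(0),\delta'\}$ and $\phi(\rho)\ge x_2(0)$. Suppose that an arc of the solution goes from $x_1=\rho$ to $x_1=\rho+1$ within the strip $\rho\le x_1\le\rho+1$.

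Write $\Lambda=\Lambda(\rho)$, and let $\kappa$ be the minimum of $K$ on this arc. By (7),
$$\kappa^{-1/2}\le\beta(1)\kappa^{-1/2}\le\beta(\sqrt\kappa)\le\varepsilon/\Lambda^2 .$$
In particular $K\ge4\phi'$ on the arc. We also have $0<z\le2\Lambda$ there. With $v=|u|=Kz$, the second inequality in (6) gives
$$\dot x_1\le z+b\gamma(v)-\phi,\qquad \dot z\le-v+\phi'z+v/4\le-v/2 .$$
By the first inequality in (6), the term $b\gamma(v)-\phi$ is nonpositive when $v\le1$. Consequently
$$\dot x_1\le v\,\mu(z)\le-2\mu(z)\dot z,\qquad \mu(z):=\frac1\kappa+\Lambda\,\beta(\max\{1,\kappa z\}).$$
Integrate along the arc and split the integral at $z=\kappa^{-1/2}$. This gives
$$1\le2\int_0^{2\Lambda}\mu(z)\,dz\le2\Big(\frac{2\Lambda}\kappa+\frac{\Lambda\beta(1)}{\sqrt\kappa}+2\Lambda^2\beta(\sqrt\kappa)\Big)\le10\Lambda^2\beta(\sqrt\kappa)\le10\varepsilon<1.$$
This contradiction shows that $x_1<\rho+1$ at all times.

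*Step 4: convergence.* The solution of Step 3 is bounded, and $x_2$ converges. Its limit set is compact, invariant and contained in a horizontal line. Hence $u=0$ and $z=0$ on that set. At its rightmost point we have $\dot x_1=0$, which forces $x_1=0$. The limit set is therefore the origin. ∎

### 6.5 Proof of Theorem 1

When $\beta\to0$, the second condition in (7) reads $K(x)\ge N(\|x\|)$, where
$$N(r)=\big[\beta^{-1}\big(\varepsilon/\Lambda(r)^2\big)\big]^2 .$$
This function is nondecreasing, and it is tame if $\phi$ is.

*Item a).* Apply Lemma 1 to the function $b$ of Section 4. The resulting $\Phi$ satisfies (6) for every $r\ge0$. Indeed, $\Phi\ge b\gamma(1)$, and the bracket in (6) is negative for $v\le w$. For $v>w$, inequality (9) gives
$$\Phi'b\gamma(v)\le\Phi'b\beta(w)\,v\le v/100 .$$
Since $\Phi(r)>r+\theta r^2$, we can replace $\Phi$ on $[0,1]$ by a piecewise polynomial function, and extend it oddly, to obtain a tame admissible $\phi$.

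Choose $R\ge1$ such that $N$ is $C^1$ on $[R,\infty)$. Let $\chi:\mathbb R^2\to[0,1]$ be $C^1$ and semialgebraic, equal to $0$ for $\|x\|\le\delta$ and to $1$ for $\|x\|\ge\delta'$. Then $K=8+\chi(x)N(R+|x|^2)$ is tame and $C^1$, and it satisfies (7). Proposition 4 gives the first claim.

Now let $\gamma(v)=O(v^p)$, where we may assume $0<p<1/2$. Take an odd integer $m$ with $m(1-2p)>2-p$, so that $m\ge3$, and set
$$\phi(r)=2r+\theta^{m-1}r^m .$$
Treating $\theta r\le1$ and $\theta r>1$ separately shows that $\phi(r)>r+\theta r^2$ for $r>0$. For large $r$ we have $\phi\ge b\gamma(1)$. If the bracket in (6) is positive for such an $r$, then $v>1$ and $v^p$ is at least a fixed positive multiple of $r^{m-2}$. Uniformly in these $v$,
$$\phi'(r)\,b(r)\,\beta(v)=O\big(r^{\,m+1-(m-2)(1-p)/p}\big),$$
and the exponent is negative by the choice of $m$. Hence $\phi$ is admissible.

In this case $N$ has at most polynomial growth. Fix $d\in(\delta,\delta')$. The polynomial
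$$K=8+(x_1/d)^{2j}+(x_2/d)^{2j}$$
satisfies (7) for large $j$, and Proposition 4 applies.

*Item b).* Write (2) as $\dot x=F(x,u)$, and let $c=\min\{1/3,\theta/4,\theta/(2C)\}$. For $x_1\ge3$, Assumption 3 gives
$$F_1\ge x_2+\frac\theta2x_1^2+\frac\theta Cx_1\gamma(|u|)\ge x_2+2c\,x_1\max\{x_1,\gamma(|u|)\}.\tag{11}$$
Since $F_2=u$, this implies (5), and Proposition 2 applies.

*Item c).* Suppose that $k$ is continuous, that $V\ge0$ is tame, proper and $C^1$, and that $\dot V<0$ on a half-plane $E=\{x_1\ge r_0\}$. The set
$$O=\{(x,u)\in E\times\mathbb R:\ \nabla V(x)\cdot F(x,u)<0\}$$
is tame and relatively open, and it contains the graph of $k$ over $E$. Let $J(x)$ be the component of the fiber of $O$ over $x$ that contains $k(x)$. It is an open interval.

The map $J$ is tame. Indeed, over each cell given by (T3), the components of the fibers form finitely many disjoint, relatively open, tame bands. The cell is connected and $k$ is continuous, so the graph of $k$ stays in one of them.

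The map $J$ is also lower semicontinuous. Let $u_0\in J(x_0)$. The segment between $k(x_0)$ and $u_0$ is a compact subset of the fiber over $x_0$. For $x$ near $x_0$, the segment between $k(x)$ and $u_0$ therefore lies in the fiber over $x$, so $u_0\in J(x)$.

By (T4), the map $x\mapsto\overline{J(x)}$ has a continuous tame selection $\tilde k$ on $E$. Under $\tilde k$ we have $\dot V\le0$ on $E$, so solutions that stay in $E$ are bounded. This contradicts Proposition 2.

*Item d).* Suppose that $\beta\to0$. Choose an odd nondecreasing $C^\infty$ function $\phi$ with $\phi'(0)=2$ and $\phi(r)>r+\theta r^2$ for $r>0$, which equals the constant $b(2j+2)\gamma(1)$ on $[2j,2j+1]$ for every $j\ge1$. Condition (6) holds on these intervals, since $\phi'=0$ there. Proposition 4, with any $C^\infty$ gain $K\ge8$ satisfying (7), gives the stabilizer.

Suppose instead that $\beta$ does not tend to zero. Then $\gamma(v)\ge\beta_0v$ for some $\beta_0>0$. Let $r_1=\max\{2/c,\,1/(c\beta_0)\}$. On the set $\{x_1>r_1,\ x_1+x_2>0\}$, inequality (11) gives
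$$\dot x_1\ge\tfrac c2x_1^2+|u|.$$
Both $x_1$ and $x_1+x_2$ increase there, whatever the input. The set is therefore forward invariant, and every solution starting in it escapes in finite time. ∎

### 6.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* If (3) holds, apply Proposition 1. If it fails, take
$$\sigma(u)=\gamma\big(\sqrt{1+u^2}\big)-\gamma(1).$$
This function is tame, nonnegative, $C^1$ and $O(u^2)$ at zero. Monotonicity and subadditivity of $\gamma$ give
$$\gamma(|u|)/\gamma(1)\le1+\sigma(u)\le2\gamma(|u|),$$
so Assumption 3 holds.

Append $n-2$ states with $\dot\eta=-\eta$ to (2). The resulting system satisfies Assumption 1. It satisfies Assumption 2 by Section 4, with $U=|\eta|^2$ and $\psi_0=0$ when $n>2$. A continuous tame feedback restricts to a continuous tame feedback on the invariant plane $\eta=0$. By Theorem 1b), it produces finite escape times there. ∎

*Proof of Corollary 2.* Suppose that $2p+q<1$, and let $A=\theta(1+|x_1|)(1+|u|)^p$. Distinguishing whether or not $(1+|x_2|)^{1-q}\ge2A$, we obtain
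$$|h_1|\le A(1+|x_2|)^q\le\tfrac12(1+|x_2|)+(2A)^{1/(1-q)}.$$
Thus Assumption 1 holds with a tame $\Psi$ and $\gamma(v)=(1+v)^{p/(1-q)}$. The exponent is less than $1/2$, so Proposition 1 applies.

Suppose that $2p+q\ge1$. Put $\bar p=\min\{p,1/2\}$ and $\bar q=1-2\bar p\le q$. We check (5) for small $c$ with $\gamma(v)=\sqrt{1+v}$, for which (3) fails. The bound on $F_2=u$ is immediate. Let $x_1\ge1/c$ and $y=-x_2$, and note that $h_1\ge0$.

If $y\le cx_1^2$ and $c\le\theta/2$, then $F_1\ge\theta x_1^2-y\ge cx_1^2\ge y$.

If $cx_1^2<y\le cx_1\sqrt{1+|u|}$, then $1+|u|>c^{-2}$. For small $c$ this gives $\sigma_p(u)\ge\frac12(1+|u|)^{\bar p}$, and therefore
$$h_1\ge\frac\theta2\,x_1\,y^{\bar q}\Big(\frac y{cx_1}\Big)^{2\bar p}=\frac\theta2\,c^{-2\bar p}x_1^{\bar q}\,y\ge2y .$$
Hence $F_1\ge y>cx_1^2$. Condition (5) holds in both cases, and Proposition 2 applies. ∎

## 7 Conclusion

For the class considered here, the boundedness in $u$ required by relaxed backstepping can be replaced by square integrability of $\gamma(v)/v$. No weaker condition suffices for continuous tame static feedback. The obstruction already occurs in the planar example of [1], once its sine is replaced by a term that grows like $\sqrt{|u|}$, although that system still has a smooth global stabilizer.

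The lower bound does not cover dynamic or discontinuous controllers, or hybrid controllers that switch arbitrarily far from the origin. We leave open the threshold for longer chains of integrators, and whether item b) of Assumption 2 can be removed.
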